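\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pma}{\textsc{pma}\xspace}
\newcommand{\sweep}{\texttt{Sweep}\xspace}

\title{Scheduling Periodic Messages on a Shared Link in a Single Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN, antennas exchange periodic messages of equal size with a data
center through a shared link. Guiraud and Strozecki proved that a schedule with
no collision and no buffering can be found in polynomial time when the load of
the link is at most $2/5$ (for more than $205$ messages), or at most
$(\sqrt5-1)/2$ for messages of size one. The first proof is computer-assisted,
and the second analyzes a local search.

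We obtain both results from one short argument. We sort the messages by delay,
choose the first one by the cycle lemma, and send them greedily in that order.
For $n$ messages of size $\tau$, this takes time $O(n\log n)$ and succeeds
whenever the load $\lambda$ satisfies $\lambda^2+(2-1/\tau)\lambda\le1$. This
condition holds up to load $\sqrt2-1>2/5$ for every size, and up to load
$(\sqrt5-1)/2$ for size one.
\end{abstract}

\section{Introduction}

In a Cloud Radio Access Network (C-RAN), the signal of each antenna is processed
in a remote data center. Once per period, the antenna sends a message through a
link that it shares with the other antennas, and an answer comes back through
the same link after a fixed delay. Waiting in a buffer adds latency, so one
wants sending times for which no two messages meet in either direction. Finding
them is the \emph{Periodic Message Assignment} problem, or \pma.

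The \emph{load} is the fraction of the period during which the link is busy.
The main result of Guiraud and Strozecki~\cite{GS} is that \pma has a solution,
computable in polynomial time, up to load $2/5$ for messages of any size, and up
to load $(\sqrt5-1)/2$ for messages of size one. The purpose of this article is
to derive \textbf{both bounds from one greedy algorithm and two inequalities}.

\paragraph*{Related Works}

In~\cite{GS}, the two bounds have separate proofs. The algorithm
\texttt{Compact 8-tuples} reaches $2/5$ by forming tightly packed tuples of
messages and placing them by decreasing length. Its analysis ends with a
numerical computation and requires more than $205$ messages. A further reduction
deals with periods that are not multiples of the message size. The algorithm
\texttt{Swap and Move} reaches $(\sqrt5-1)/2$ with two kinds of local changes,
and is analyzed by bounding a potential from above and from below.

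The closest ancestor of our algorithm is the \texttt{Shortest-Longest} policy of
Barth, Guiraud and Strozecki~\cite[Proposition~2]{BGS}. It sends the messages
back to back by increasing delay, and it works when the delays are so close
together that the answers do not wrap around the period. We keep this order, but
we let the answers wrap around and skip the offsets that then cause a collision.
Counting the offsets forbidden by a scheduled message is the method used for the
greedy algorithms of~\cite{BGS,GS}. Our choice of the first message is the
classical argument behind the cycle lemma of Dvoretzky and Motzkin~\cite{DM}.

There is also a route through group theory. A theorem of M.~Hall~\cite{Hall}
states that, in an abelian group of order $P$, any $P$ elements with sum zero
(repetitions allowed) are the termwise differences of two orderings of the
group. It follows that \pma with messages of size one has a solution at every
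load below $1$; see~\cite[Corollary~2.2]{HHW}. With the reductions on the message
size and on the period from~\cite{GS}, this gives, for any size, loads that tend
to $1/2$ as the number of messages grows. Thus the constants of the present
article are not records. That route, however, has more parts. Each insertion
moves earlier messages along a chain of exchanges, which must be shown to
terminate (see~\cite[Lemma~3.1]{HHW} for a recent argument of this kind), and the
two reductions come on top. Our proof never moves a scheduled message, and it
treats every size and period directly.

\paragraph*{Contributions}

We describe a greedy algorithm, \sweep, and prove that it schedules $n$ messages
of size $\tau$ in time $O(n\log n)$ whenever the load $\lambda$ satisfies
$\lambda^2+(2-1/\tau)\lambda\le 1$. There is no condition on the number of
messages and no divisibility condition on the period. As Table~\ref{tab} shows,
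this contains the two main guarantees of~\cite{GS}, as well as its guarantee for
messages of size two. The proof uses none of the results cited above.

The new step is the following observation. During the sweep, each scheduled
message can be an obstacle only once. Moreover, if the first message is well
chosen, the sweep must travel far in order to meet many obstacles. The time lost
on obstacles is then at most a fraction $1-\lambda$ of the distance traveled,
which leaves enough room for all the messages.

\begin{table}[ht]
\centering
\caption{Guaranteed load and running time for $n$ messages.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|l|}
\hline
Message size & Load in~\cite{GS} & Time in~\cite{GS} & Load of \sweep & Time of \sweep\\
\hline
any & $2/5$, for $n>205$ & $O(n^2)$ & $\sqrt2-1\approx0.414$ & $O(n\log n)$\\
$2$ & $4/9$ & $O(n^2)$ & $1/2$ & $O(n\log n)$\\
$1$ & $(\sqrt5-1)/2$ & $O(n^3)$ & $(\sqrt5-1)/2$ & $O(n\log n)$\\
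\hline
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper}

Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:greedy} contains the
algorithm and its analysis. In Sec.~\ref{sec:small}, we specialize the theorem
to small messages.

\section{Modeling the Shared Link}\label{sec:model}

We use the model of~\cite{GS}. An instance of \pma consists of a
\textbf{period} $P$ and a message \textbf{size} $\tau$, both positive integers,
and of $n\ge1$ messages with integer \textbf{delays} $d_1,\dots,d_n$. Its
\textbf{load} is $\lambda=n\tau/P$.

An \textbf{assignment} gives each message $i$ an \textbf{offset}
$o_i\in\{0,\dots,P-1\}$. We call $a_i=o_i+d_i$ its \textbf{return time}; this
integer is \emph{not} reduced modulo $P$. The message occupies the times
$o_i,\dots,o_i+\tau-1$ modulo $P$ on the way out, called the \textbf{first
period}. It occupies the times $a_i,\dots,a_i+\tau-1$ modulo $P$ on the way
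back, called the \textbf{second period}.

The assignment is \textbf{valid} if no two messages occupy the same time in the
same period. Equivalently, for all $j<i$, both $o_i-o_j$ and $a_i-a_j$ are at
distance at least $\tau$ from every multiple of $P$. The problem is to find a
valid assignment. Running times count arithmetic operations and comparisons.

\section{A Greedy Algorithm for Arbitrary Messages}\label{sec:greedy}

We first choose the order in which the messages are sent, and then schedule them
in one pass.

\subsection{Normal Form}

Validity depends only on the differences between delays, modulo $P$. We may
therefore renumber the messages, add a multiple of $P$ to any delay, and
subtract the same integer from all delays. An instance is in \textbf{normal
form} if
\[
d_1\le\dots\le d_n=P
\qquad\text{and}\qquad
d_i\ge iP/n \ \text{ for all } i.
\]

\begin{lemma}\label{lem:normal}
These operations put any instance in normal form in time $O(n\log n)$.
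\end{lemma}

\begin{proof}
Reduce and sort the delays so that $0\le d_1\le\dots\le d_n<P$, and extend them
to a nondecreasing sequence by $d_{i+n}=d_i+P$. The sequence $d_i-iP/n$ has
period $n$, so it attains its minimum at some $m\le n$. Take
$d'_i=d_{m+i}-d_m$, for $1\le i\le n$, as the new delays. They are
nondecreasing, $d'_n=P$, and the choice of $m$ gives $d'_i\ge iP/n$.
\end{proof}

\subsection{Sweep}

Once message $j$ is scheduled, its \textbf{shadow} is the interval of $2\tau-1$
integers
\[
W_j=\{a_j+P-\tau+1,\ \dots,\ a_j+P+\tau-1\}.
\]
These are the return times that would collide with $j$ one period later.

The algorithm \sweep puts the instance in normal form and sets $o_1=0$. For
$i=2,\dots,n$, it tries the offsets
$o=o_{i-1}+\tau,\ o_{i-1}+\tau+1,\dots$ in turn. It \textbf{rejects} $o$ if the
\textbf{tested time} $o+d_i$ lies in a shadow $W_j$ with $j<i$, and it takes
for $o_i$ the first offset that is not rejected.

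The shadows are finite, so the algorithm stops. The offsets tried increase and
the delays do not decrease, so \emph{the tested times strictly increase during
the whole run}. The main point is to show that the offsets stay within one
period.

\begin{theorem}\label{th:main}
On every instance whose load satisfies $\lambda^2+(2-1/\tau)\lambda\le1$,
\sweep returns a valid assignment.
\end{theorem}

\begin{proof}
Let $k<n$ be the largest index of a shadow that causes a rejection, with $k=0$
if there is none. No time is tested twice, so there are at most $k(2\tau-1)$
rejections. The offset advances by $\tau$ after each of the first $n-1$
messages, and by one after each rejection. Hence
\begin{equation}\label{eq:upper}
o_n\le (n-1)\tau+k(2\tau-1).
\end{equation}

If $k\ge1$, the last tested time $a_n=o_n+P$ comes after an element of $W_k$ and
is not in $W_k$. It is therefore beyond $W_k$, which means
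$o_n\ge a_k+\tau=o_k+d_k+\tau$. Since $o_k\ge(k-1)\tau$ and $d_k\ge kP/n$, we get
\begin{equation}\label{eq:lower}
o_n\ge k(\tau+P/n),
\end{equation}
and this also holds for $k=0$.

The hypothesis implies $\lambda<1$. Multiplied by $P/n=\tau/\lambda$, it reads
\[
2\tau-1\le P/n-\lambda\tau=(1-\lambda)(\tau+P/n).
\]
Thus \eqref{eq:upper} and \eqref{eq:lower} give
$o_n\le(n-1)\tau+(1-\lambda)o_n$, that is,
\[
o_n\le (n-1)\tau/\lambda=P-P/n\le P-\tau.
\]

Now let $j<i$. We have $\tau\le o_i-o_j\le P-\tau$, so $i$ and $j$ do not collide
in the first period. Adding $0\le d_i-d_j\le P$ gives
$\tau\le a_i-a_j\le 2P-\tau$. Finally, $\lvert a_i-a_j-P\rvert\ge\tau$ because
$a_i\notin W_j$, so they do not collide in the second period either.
\end{proof}

To run \sweep in time $O(n\log n)$, we cross each shadow in a single jump. The
shadows have equal lengths and increasing centers, so one pointer $p$, initially
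$1$, is enough. To schedule message $i$, set $o=o_{i-1}+\tau$. While $p<i$ and
$o+d_i>a_p+P-\tau$, replace $o$ by $\max(o,\ a_p+P+\tau-d_i)$ and increment $p$.
Only rejected offsets are skipped. When the loop ends, $o+d_i$ is beyond
$W_1,\dots,W_{p-1}$ and before $W_p,\dots,W_{i-1}$, so $o=o_i$. The pointer moves
fewer than $n$ times in total, hence the time spent after sorting is $O(n)$.

\begin{corollary}\label{cor:any}
For any message size, period and number of messages, \sweep finds a valid
assignment in time $O(n\log n)$ when the load is at most $\sqrt2-1$, and in
particular when it is at most $2/5$.
\end{corollary}

\begin{proof}
We have $\lambda^2+(2-1/\tau)\lambda\le(\lambda+1)^2-1\le1$, so
Th.~\ref{th:main} applies.
\end{proof}

As an example, take $P=20$, $\tau=2$ and the delays $0,3,3,9,12$. The proof of
Lemma~\ref{lem:normal} selects $m=3$, and the delays become $6,9,17,20,20$. The
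first three messages receive the offsets $0,2,4$, so that $W_1=\{25,26,27\}$ and
$W_2=\{30,31,32\}$. The fourth message skips the offsets $6,7$ and receives $8$.
The fifth skips $10,11,12$ and receives $13$. Here $k=2$, and
\eqref{eq:upper} and \eqref{eq:lower} say that $12\le o_5\le14$.

\section{Messages of Size One and Two}\label{sec:small}

For small messages, the term $1/\tau$ in Th.~\ref{th:main} matters, and the same
algorithm is guaranteed to work at a higher load.

\begin{corollary}\label{cor:small}
\sweep finds a valid assignment in time $O(n\log n)$ when $\tau=1$ and the load
is at most $(\sqrt5-1)/2$, and when $\tau=2$ and the load is at most $1/2$.
\end{corollary}

\begin{proof}
The condition of Th.~\ref{th:main} is $\lambda^2+\lambda\le1$ for $\tau=1$, and
$\lambda^2+\frac32\lambda\le1$ for $\tau=2$. The left-hand sides increase with
$\lambda$, and they equal $1$ at $(\sqrt5-1)/2$ and at $1/2$ respectively.
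\end{proof}

\section{Conclusion}

Corollaries~\ref{cor:any} and~\ref{cor:small} recover the two main guarantees
of~\cite{GS} from inequalities \eqref{eq:upper} and \eqref{eq:lower}. In
particular, load $(\sqrt5-1)/2$ for messages of size one is reached by a greedy
algorithm, with no local search.

The method has two limitations. It needs all the delays in advance in order to
sort them, and its guarantee stops below the loads given by Hall's theorem. It
would be interesting to know whether a one-pass algorithm can reach those loads.

\begin{thebibliography}{9}

\bibitem{BGS}
D.~Barth, M.~Guiraud and Y.~Strozecki.
Deterministic scheduling of periodic messages for Cloud RAN.
arXiv:1801.07029, 2018.

\bibitem{DM}
A.~Dvoretzky and Th.~Motzkin.
A problem of arrangements.
\emph{Duke Math. J.} 14 (1947), 305--313.

\bibitem{GS}
M.~Guiraud and Y.~Strozecki.
Scheduling periodic messages on a shared link without buffering.
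arXiv:2002.07606, revised version (first version 2020).

\bibitem{Hall}
M.~Hall, Jr.
A combinatorial problem on abelian groups.
\emph{Proc. Amer. Math. Soc.} 3 (1952), 584--587.

\bibitem{HHW}
J.~Hou, C.~Hu and H.~Wang.
A proof of the K\'ezdy--Snevily conjecture.
arXiv:2612.18393, 2026.

\end{thebibliography}

\end{document}
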